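# Univariate kernel density derivative estimation to inverse-polynomial accuracy in $O(n(\log\log n)^2)$ time on the word RAM

Claude

*Autonomous unpublished manuscript*

Plug-in bandwidth selectors spend most of their time summing derivatives of the Gaussian kernel. For $N$ sources and $M$ targets on the line, Raykar and Duraiswami showed how to evaluate such sums with error $\epsilon$, relative to the total weight, in time linear in $n=N+M$. The constant grows with the precision. To our knowledge, the best published bound valid for all points and bandwidths is $O(n\log(1/\epsilon))$. We improve this bound on a word RAM with $\Theta(\log n)$-bit words and fixed-point inputs. For a derivative of fixed order, our deterministic algorithm takes $O(n)$ time, with a constant independent of $\epsilon$, whenever $\epsilon\ge n^{-1/(\log\log n)^2}$. For $\epsilon=n^{-c}$ with $c$ fixed, it reduces the time from $O(n\log n)$ to $O(n(\log\log n)^2)$. The points, weights and bandwidth are otherwise arbitrary. In the same time we compute the density functionals used in bandwidth selection to inverse-polynomial *relative* error. In fixed dimension $d\ge2$ and for $\epsilon=n^{-c}$, we reduce the time from $O(n\log^d n)$ to $O(n(\log n)^{(d-1)/2+\eta})$ for any fixed $\eta>0$.

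## 1. INTRODUCTION

The quality of a kernel density estimate depends on its *bandwidth*. Selectors such as the solve-the-equation plug-in method [Sheather and Jones 1991] choose it from repeated estimates of *density derivative functionals*, each of which is a sum over all pairs of sample points. Raykar and Duraiswami [2005] gave an $\epsilon$-*exact* algorithm for the underlying sums, whose cost is linear in the number of points $n$ when $\epsilon$ is fixed. However, the terms of these sums cancel heavily. To guarantee even a constant relative error in the functional, $\epsilon$ has to shrink like a power of $n$. The known worst-case bounds are then of order $n\log n$ or larger.

In this paper we remove nearly all of this extra factor on the *word RAM*, where an operation on $O(\log n)$-bit numbers takes unit time. For a derivative of fixed order and $\epsilon=n^{-c}$, the cost becomes $O(n(\log\log n)^2)$. For $\epsilon\ge n^{-1/(\log\log n)^2}$ it is $O(n)$, the size of the input and output.

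The difficult inputs consist of many clusters of about $\sqrt{\log(1/\epsilon)}$ points. Such a cluster has about $\log(1/\epsilon)$ pairs, and its series expansion has about as many terms, so we can afford to list neither. Instead we approximate the kernel by an integer polynomial in a few pieces of the coordinates, chosen so that its *values* have only $O(\log(1/\epsilon))$ bits. Modulo a small prime, such a cluster then fits in a fraction of a word, and one table lookup accounts for all of its pairs.

§ 2 defines the problem, reviews earlier methods and states the main theorem. § 3 develops the algorithm together with its error and complexity bounds. § 4 applies it to bandwidth estimation, § 5 treats higher dimensions, and § 6 concludes. The analysis of the classical polynomial routines is left to the appendix.

## 2. KERNEL DENSITY DERIVATIVE ESTIMATION

Let $H_r$ be the $r^{th}$ Hermite polynomial, so that
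$$\varphi_r(z)=H_r(z)e^{-z^2/2}=(-1)^r\frac{d^r}{dz^r}e^{-z^2/2}.$$
Given *sources* $x_1,\dots,x_N$, signed *weights* $q_i$, *targets* $y_1,\dots,y_M$ and a bandwidth $h>0$, we want the sums
$$G_r(y_j)=\sum_{i=1}^N q_i\,\varphi_r\!\left(\frac{y_j-x_i}{h}\right),\qquad j=1,\dots,M. \tag{1}$$
The weights $q_i=(-1)^r/(\sqrt{2\pi}Nh^{r+1})$ give the $r^{th}$ derivative of the Gaussian kernel density estimate. As in [Raykar and Duraiswami 2005], an approximation is $\epsilon$-*exact* if its error at every target is at most $\epsilon Q$, where $Q=\sum_i|q_i|$.

Logarithms are to base 2. We take $0<\epsilon\le1/2$ and put
$$n=N+M,\qquad p=\lceil\log(r!/\epsilon)\rceil+2 .$$

### 2.1 Computational complexity

Direct evaluation of Eq. 1 involves $NM$ terms. For $r=0$, the *fast Gauss transform* [Greengard and Strain 1991] gives linear complexity at fixed precision. Raykar and Duraiswami [2005] treat general $r$ with Taylor expansions on intervals of length $h$. For fixed $r$, their parameter choices give $O(p/\log p)$ terms in each of $O(\sqrt p)$ intervals per target, and hence $O(np^{3/2}/\log p)$ operations.

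Later transforms depend less on the precision. *Sum-of-exponentials* approximations give $O(np)$ operations on sorted points for every bandwidth [Jiang 2019]. The adaptive *plane-wave* transform gives $O(np^d)$ in dimension $d$ [Greengard et al. 2023, Eq. 3.8]. Both are stated for $r=0$, and they are the best published worst-case bounds that we know. When $\epsilon=n^{-c}$ their operands have $\Theta(\log n)$ bits, so packing several into a word saves only a constant factor.

We borrow several ideas:

- Greengard et al. [2023] use boxes as large as the cutoff radius, and treat sparse and crowded boxes separately.
- Pan et al. [1992] use fast polynomial arithmetic to lower the precision cost of multipole methods.
- Splitting a number into pieces of doubling length comes from the *bit-burst* method of Brent and of Chudnovsky and Chudnovsky; see [Brent and Zimmermann 2010, § 4.9].
- Kedlaya and Umans [2011] evaluate polynomials by tabulating them modulo small primes. Ghosh et al. [2023] carry this over to numerical evaluation.
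- Tabulating all small subproblems is the *Four Russians* method [Arlazarov et al. 1970].

Our contribution is the integer form of the kernel in Lemma 3.1 and its use in Lemma 3.2 to sum whole groups of arbitrary points at once.

### 2.2 Model of computation and main result

We use a word RAM with word length $w\ge\max(p,\log n)$. Integer arithmetic including division, comparisons, shifts, bitwise operations and memory accesses take unit time. Operations on $O(w)$-bit numbers therefore take constant time. The inputs $x_i,y_j,q_i,h$ and the outputs are fixed-point numbers of $O(w)$ bits.

**Theorem 2.1.** *Fix $\kappa\ge1$ and suppose that $p\le(\log n)^\kappa$. Suppose also that $w=O(\log n)$, or that the sources and the targets are given in sorted order. Then a deterministic algorithm computes an $\epsilon$-exact approximation to Eq. 1 in time*
$$O\!\left(n+\frac{n\,p\log^2p}{\log n}\right), \tag{2}$$
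*using $O(n)$ words of storage. All precomputation is included, and the constants depend only on $\kappa$.*

In particular, the time is $O(n)$ if $p=O(\log n/(\log\log n)^2)$, and $O(n(\log\log n)^2)$ if $p=O(\log n)$. The order $r$ enters only through $p$.

## 3. FAST DENSITY DERIVATIVE ESTIMATION

We first reduce Eq. 1 to small problems with a polynomial kernel. We then give two methods for these problems and combine them. Constants in § 3.1–3.6 are absolute.

### 3.1 Decay of the Gaussian and space subdivision

Cauchy's estimate on the unit circle about $z$ gives $|\varphi_r(z)|\le r!\max_{|\zeta-z|=1}|e^{-\zeta^2/2}|$. Hence
$$|\varphi_r(z)|\le r!\,e^{(|z|+1)^2/2}\quad(z\in\mathbf C),\qquad |\varphi_r(z)|\le r!\,e^{(1-(|z|-1)^2)/2}\quad(z\in\mathbf R,\ |z|\ge1). \tag{3}$$
Let $R=2\lceil\sqrt p\rceil+1$. For real $|z|\ge R$, the second bound is at most $r!\,2^{-p}\le\epsilon/4$.

Divide the line into intervals $I_m=[mRh,(m+1)Rh)$. Each $I_m$ that contains a target defines a *cluster*, consisting of the targets in $I_m$ and the sources in $I_{m-1}\cup I_m\cup I_{m+1}$. Ignoring the sources outside a target's cluster causes an error of at most $\epsilon Q/4$.

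The cluster sizes add up to at most $3n$. The clusters are formed in $O(n)$ time from the sorted points. If $w=O(\log n)$, radix sort supplies the order in $O(n)$ time.

Put $\Lambda=12R$. In the cluster of $I_m$ we use the coordinates
$$u_i=\frac{x_i-(m-1)Rh}{\Lambda h},\qquad v_j=\frac{y_j-(m-1)Rh}{\Lambda h}.$$
They lie in $[0,1/4)$, and the kernel becomes $\varphi_r(\Lambda(v_j-u_i))$.

### 3.2 Truncation of the Taylor series

Write $\varphi_r(\Lambda z)=\sum_m c_mz^m$, where $c_m=(-\Lambda)^mH_{r+m}(0)/m!$. By Eq. 3 and Cauchy's estimate on $|z|=1$, there is an integer constant $A$ such that
$$|c_m|\le r!\,e^{(\Lambda+1)^2/2}\le2^{Ap}\quad\text{for all }m.$$

Let $P=2^J$ be the least power of two with $P\ge(A+1)p+C_0$, where $C_0$ is a sufficiently large constant. Thus $P=\Theta(p)$ and $J=\Theta(\log p)$. Choose $a_m\in2^{-P}\mathbf Z\cap[-1,1]$ within $2^{-P}$ of $2^{-Ap}c_m$, which takes $P^{O(1)}$ time, and define
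$$f(z)=\sum_{m<P}a_mz^m .$$
For $|z|\le1/4$, geometric series give
$$|f(z)|\le4/3,\qquad |f'(z)|\le2,\qquad |2^{-Ap}\varphi_r(\Lambda z)-f(z)|\le2\cdot2^{-P}.$$

From now on $u_i$ and $v_j$ are rounded down to multiples of $2^{-P}$. This changes $v_j-u_i$ by less than $2^{-P}$, so
$$\left|2^{-Ap}\varphi_r\!\left(\frac{y_j-x_i}{h}\right)-f(v_j-u_i)\right|\le4\cdot2^{-P}. \tag{4}$$
It remains to evaluate, in each cluster,
$$F_j=\sum_i q_if(v_j-u_i). \tag{5}$$

A *block of size* $k$ consists of $k$ sources and $k$ targets in $2^{-P}\mathbf Z\cap[0,1/4)$, with weights in $2^{-2P}\mathbf Z\cap[-1,1]$. To *solve* a block is to compute its sums $F_j$ to within $2^{-P}$.

### 3.3 Splitting of the digits

Clearing the denominators of $f(v-u)$ gives an integer of about $P^2$ bits, which is too long for our purpose. We shorten it to $O(P)$ bits at the price of using $J$ variables per point.

For $u\in2^{-P}\mathbf Z\cap[0,1/4)$, let $U_s$ be the integer formed by the binary digits of $u$ in positions $2^{s-1}+1,\dots,2^s$. Then
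$$u=\sum_{s=1}^JU_s2^{-2^s},\qquad 0\le U_s<2^{2^{s-1}} .$$
We call $U=(U_1,\dots,U_J)$ the *pieces* of $u$.

**Lemma 3.1.** *There is a polynomial $E$ in $2J$ variables, with integer coefficients, such that for all $u,v\in2^{-P}\mathbf Z\cap[0,1/4)$ with pieces $U,V$,*
$$\left|2^{-17P}E(U,V)-f(v-u)\right|\le6\cdot2^{-3P}. \tag{6}$$
*In particular $|E(U,V)|\le2^{17P+1}$. For a prime $\ell=O(P)$, the residue $E(U,V)\bmod\ell$ can be computed from the residues of the pieces in $P^{O(1)}$ time.*

*Proof.* Introduce a variable $\tau$ and expand
$$\Delta(\tau)=\sum_{s=1}^J(V_s-U_s)\tau^{2^s},\qquad f(\Delta(\tau))=\sum_{m\ge0}\gamma_m(U,V)\,\tau^m .$$
Since the numbers $2^Pa_m$ are integers, each $2^P\gamma_m$ is a polynomial with integer coefficients. So is
$$E=\sum_{m=0}^{16P}2^{16P-m}\cdot2^P\gamma_m .$$
We have $\Delta(1/2)=v-u$. Hence $f(v-u)-2^{-17P}E=\sum_{m>16P}\gamma_m2^{-m}$.

On the circle $|\tau|=2^{-3/4}$,
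$$|\Delta(\tau)|\le\sum_{s\ge1}2^{2^{s-1}}2^{-\frac34 2^s}=\sum_{s\ge1}2^{-2^s/4}<2 .$$
Therefore $|f(\Delta(\tau))|\le2^P$ on this circle, and Cauchy's estimate gives $|\gamma_m|\le2^{P+3m/4}$. It follows that
$$\sum_{m>16P}|\gamma_m|2^{-m}\le2^P\,\frac{2^{-4P}}{2^{1/4}-1}\le6\cdot2^{-3P}.$$
This proves Eq. 6, and the bound on $|E|$ follows from $|f|\le4/3$. The residues of the $2^P\gamma_m$ are obtained by applying Horner's rule to $2^Pf(\Delta(\tau))$ in the ring $(\mathbf Z/\ell)[\tau]/(\tau^{16P+1})$. $\square$

### 3.4 Summation by table lookup

We describe the work on blocks by programs without branches, so that several copies can later be run together. A *$b$-program* is a straight-line program whose registers hold $c_0P$ bits, where $c_0$ is a sufficiently large constant. Each step is one of the following:

- a machine operation on at most two registers or constants;
- a lookup in a table whose index has at most $b$ bits and whose entries fit in a register.

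We require that the program, and each entry of each of its tables, can be generated in $P^{O(1)}$ time.

**Lemma 3.2.** *Let $C_1J^2\le b\le P$, where $C_1$ is a sufficiently large constant. There is a power of two $g=\Theta(b/J^2)$ such that, for each power of two $k\le P$, some $b$-program solves $\max(1,g/k)$ blocks of size $k$ using*
$$O\!\left(\frac Pb\left(J^2+\frac{kJ^3}{b}\right)\right) \tag{7}$$
*steps per point.*

*Proof.* Let $U^{(i)}$ and $V^{(j)}$ be the pieces of $u_i$ and $v_j$. We compute exactly the integers
$$Z_j=\sum_{i=1}^k(2^{2P}q_i)\,E(U^{(i)},V^{(j)}).$$
By Lemma 3.1, $|Z_j|<2^{20P}$ and $|2^{-19P}Z_j-F_j|\le6k\,2^{-3P}\le2^{-P}$.

Take the primes $\ell_1<\ell_2<\cdots$ until their product $\Pi$ exceeds $2^{21P}$. By Chebyshev's estimates, there are $\Theta(x/\log x)$ primes up to $x$ and their product is $2^{\Theta(x)}$. So we use $O(P/J)$ primes, each of size $O(P)$, and $\Pi=2^{O(P)}$. Let $T$ be their number, rounded up to a power of two.

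A register will hold $T$ *fields* of $\beta=\Theta(J)$ bits. We take $\beta$ large enough that the sums of $O(P)$ residues formed below do not overflow a field. Note that $21P<T\beta=O(P)$.

For a power of two $g$, let $\Gamma$ be $g(J+1)$ rounded up to a power of two. Choose the largest $g$ for which $2\Gamma\beta\le b$. It exists because $b\ge C_1J^2$. We have $g=\Theta(b/J^2)$ and $\Gamma\le T$.

Suppose first that $k\ge g$. Divide the sources into *groups* of $g$ points, and likewise the targets. The program has four stages.

(1) *Reduction.* Extract the pieces of every point, and replace each integer weight $2^{2P}q_i$ by its nonnegative remainder modulo $\Pi$. Cut each of these numbers into $O(P/b)$ chunks of $b$ bits. For each chunk position, a table returns the register whose $t^{th}$ field is the chunk times its place value, modulo $\ell_t$. The sum of these registers has its $t^{th}$ field congruent to the original number modulo $\ell_t$. This stage costs $O(JP/b)$ steps per point.

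(2) *Transposition.* A group now occupies at most $\Gamma$ registers. Pad them with zeros and view them as a $\Gamma\times T$ array of fields. We transpose its $T/\Gamma$ square subarrays simultaneously, by the usual method for packed words (see [Thorup 2002]). For each $s<\log\Gamma$, exchange bit $s$ of the row index with bit $s$ of the column index. One such exchange moves fields by a fixed distance between paired rows, and needs $O(1)$ masks and shifts per row. The total is $O(\Gamma\log\Gamma)$ steps, which is $O(J^2)$ per point. Afterwards, all of the group's data for any one prime form a contiguous string of $\Gamma\beta\le b/2$ bits.

(3) *Lookup.* For each source group, target group and prime $\ell_t$, concatenate the two strings belonging to $\ell_t$. Since $E$ has integer coefficients, this index determines, modulo $\ell_t$, the contribution of the source group to each of the $g$ sums $Z_j$ of the target group. A table returns these $g$ residues as consecutive fields. Its entries are computable in $P^{O(1)}$ time by Lemma 3.1. Shift the result to the position belonging to $\ell_t$, and add it to a $\Gamma\times T$ accumulator kept for the target group. This stage costs $O((k/g)^2T)$ steps, which is $O(kPJ^3/b^2)$ per point.

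(4) *Reconstruction.* Transpose each accumulator as in stage (2). Every target now has a register whose $t^{th}$ field $z_t$ is congruent to $Z_j$ modulo $\ell_t$. Let $e_t$ be congruent to 1 modulo $\ell_t$ and to 0 modulo the other primes, so that $Z_j\equiv\sum_tz_te_t\pmod\Pi$. Cut the register into $O(P/b)$ chunks of whole fields, each of at most $b$ bits. Look up each chunk's part of this sum modulo $\Pi$, add the parts, and reduce into $(-\Pi/2,\Pi/2]$. The result is $Z_j$. This stage costs $O(J^2+P/b)$ steps per point.

Adding the four costs gives Eq. 7.

If $k<g$, place $g/k$ blocks side by side in one source group and one target group. Let the tables of stage (3) include only pairs from the same block. That stage then costs $O(T/g)=O(PJ/b)$ steps per point, and the other stages are unchanged. $\square$

### 3.5 Summation by series expansion

For larger blocks we form the polynomial $\psi(v)=\sum_iq_if(v-u_i)=\sum_{m<P}\psi_mv^m$. In terms of the moments $\mu_s=\sum_iq_iu_i^s$,
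$$\psi_m=\sum_{s<P-m}a_{m+s}\binom{m+s}{m}(-1)^s\mu_s . \tag{8}$$
Since $\sum_s\binom{m+s}{m}4^{-s}=(4/3)^{m+1}$, we have $|\psi_m|\le(4/3)^P\sum_i|q_i|$.

The next lemma is a fixed-point version of classical algorithms. It is proved in § 7.

**Lemma 3.3.** *Let $k\le P$ be a power of two. Each of the following tasks has a $b$-program with no tables and $O(PJ+kJ^2)$ steps.*

*(a) Given the sources and weights of a block of size $k$, compute each $\psi_m$ to within $2^{-2P}$, as a multiple of $2^{-3P}$.*

*(b) Given a polynomial of degree less than $P$ with coefficients in $2^{-3P}\mathbf Z\cap[-2^{2P},2^{2P}]$, evaluate it at the targets of a block of size $k$ to within $2^{-2P}$.*

**Corollary 3.1.** *Let $C_1J^2\le b\le P$. For every power of two $k\le P$, some $b$-program solves $\max(1,g/k)$ blocks of size $k$ using $O(PJ^2/b)$ steps per point.*

*Proof.* If $k\le b/J$ or $k<g$, use Lemma 3.2. Otherwise use the two parts of Lemma 3.3 in turn. The cost per point is $O(PJ/k+J^2)=O(PJ^2/b)$, and the error is at most $(4/3+1)2^{-2P}\le2^{-P}$. $\square$

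### 3.6 Error bounds

We now reduce the clusters to blocks. To *normalize* a set of at most $P$ weights, divide them by their total absolute weight $Q'$ and round toward zero to multiples of $2^{-2P}$. Sets with $Q'=0$ are skipped. After rescaling by $Q'$, the rounding has changed each sum in Eq. 5 by at most $\frac43P2^{-2P}Q'$.

For a cluster with at most $P$ points, normalize the weights. Add dummy targets and sources of weight zero to obtain a block whose size is a power of two, less than twice the size of the cluster. Solve the block by Corollary 3.1 and rescale.

For a larger cluster, proceed as follows.

(1) Divide the sources into runs of $P$ points, padding the last run. Do the same with the targets.

(2) Normalize each source run, apply Lemma 3.3(a), and rescale.

(3) Add the resulting polynomials, divide by the total absolute weight of the cluster, and round the coefficients to multiples of $2^{-3P}$. By the bound following Eq. 8, they lie in $[-2^{2P},2^{2P}]$.

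(4) Apply Lemma 3.3(b) to each target run, and rescale.

The error in $F_j$ is at most $(2^{-P}+\frac43P2^{-2P})Q$ for a small cluster, and $O(P2^{-2P})Q$ for a large one. Both are at most $2\cdot2^{-P}Q$.

The output $\widehat G_r(y_j)$ is $2^{Ap}$ times the computed $F_j$. By § 3.1 and Eq. 4,
$$|\widehat G_r(y_j)-G_r(y_j)|\le\frac{\epsilon Q}{4}+6\cdot2^{Ap-P}Q\le\frac{\epsilon Q}4+2^{-p}Q\le\epsilon Q .$$

### 3.7 Computational and space complexity

Put $\delta=1/(4c_0)$ and choose
$$b=\min(P,\lfloor\delta\log n\rfloor).$$
We have $P\ge C_1J^2$ because $C_0$ is large. Since $J=O(\log\log n)$, we also have $b\ge C_1J^2$ once $n$ exceeds a constant depending on $\kappa$. For smaller $n$, both $n$ and $P$ are bounded, and we solve all blocks by Lemma 3.3.

The procedure of § 3.6 makes a constant number of rounds of independent calls to $O(J)$ different programs. Small blocks of equal size are collected into common calls, as Corollary 3.1 requires. At most one call per program is incomplete, and these calls cost $P^{O(1)}=o(n)$ in total.

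Together, the remaining calls have $O(n)$ input and output registers and $O(nPJ^2/b)$ steps. All work outside the calls takes $O(n)$ time. There are $P^{O(1)}$ tables with at most $2^b\le n^{1/4}$ entries each, so they are built in $o(n)$ time. We distinguish two cases.

*Case $b<P$.* Run the calls one at a time. Each step takes constant time because $P=O(w)$. The total time is $O(n+nPJ^2/\log n)$.

*Case $b=P$.* Put $\lambda=\lfloor\delta\log n/P\rfloor\ge1$. We run $\lambda$ calls of the same program together, keeping their corresponding registers in one word. These occupy $\lambda c_0P\le\frac14\log n$ bits.

A step reads at most two registers. Its effect on all $\lambda$ calls can therefore be stored in a table with at most $\sqrt n$ entries. The programs have $P^{O(1)}$ steps in all, so these tables are built in $\sqrt n(\log n)^{O(1)}=o(n)$ time. Packing the inputs and unpacking the outputs takes $O(n)$ time, and the last batch of each program costs $(\log n)^{O(1)}$. The total time is $O(n+nJ^2/\lambda)=O(n+nPJ^2/\log n)$.

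In both cases the tables and registers occupy $o(n)$ words, and the data occupy $O(n)$ words. Since $P=\Theta(p)$, this completes the proof of Theorem 2.1. $\square$

## 4. SPEEDUP FOR BANDWIDTH ESTIMATION

Plug-in selectors use, for even $r$, the functional estimates
$$\widehat\Phi_r(h)=\frac{S_r}{\sqrt{2\pi}N^2h^{r+1}},\qquad S_r=\sum_{i,j=1}^N\varphi_r\!\left(\frac{x_j-x_i}{h}\right).$$
The solve-the-equation method uses $r=4$ and $r=6$ in its pilot stage, and $r=4$ in each iteration. Since it takes ratios and powers of these estimates, the relevant error is the relative one.

**Corollary 4.1.** *Fix an even $r\ge0$ and $c>0$, and let $w=\Theta(\log N)$. For every sample and bandwidth given as in § 2.2, $\widehat\Phi_r(h)$ can be computed with relative error at most $N^{-c}$ in $O(N(\log\log N)^2)$ time.*

*Proof.* Let $K$ be the standard normal density and $\chi(\omega)=\sum_je^{\mathrm i\omega x_j/h}$. Differentiating $e^{-z^2/2}=\int e^{\mathrm i\omega z}K(\omega)\,d\omega$ gives
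$$|S_r|=\int_{\mathbf R}\omega^r|\chi(\omega)|^2K(\omega)\,d\omega .$$
For $r=0$ this integral is $S_0$, which is at least $N$. The range $|\omega|\le1/(2N)$ contributes at most $N/\sqrt{2\pi}\le N/2$ to it. Hence
$$|S_r|\ge\frac N2(2N)^{-r}.$$

Apply Theorem 2.1 with $y_j=x_j$, $q_i=1$ and $\epsilon=N^{-c}(2N)^{-r-2}$, so that $p=O(\log N)$. The sum of the outputs differs from $S_r$ by at most $\epsilon N^2\le\frac12N^{-c}|S_r|$. Finally, apply the normalizing factor in floating point with $O(\log N)$ bits. $\square$

## 5. HIGHER DIMENSIONS

The integer form of the kernel is preserved under products, so the method extends to several variables.

**Theorem 5.1.** *Fix $d\ge2$, orders $r_1,\dots,r_d$, and $c,\eta>0$. Let $w=\Theta(\log n)$. For sources and targets in $\mathbf R^d$ with fixed-point data of $O(w)$ bits, the sums*
$$\sum_{i=1}^Nq_i\prod_{a=1}^d\varphi_{r_a}\!\left(\frac{y_{ja}-x_{ia}}h\right),\qquad j=1,\dots,M,$$
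*can be computed deterministically to within $n^{-c}Q$ in $O(n(\log n)^{(d-1)/2+\eta})$ time.*

The proof uses two standard facts about Boolean circuits. Both kinds of circuit can be constructed in polynomial time.

- Multiplication of $L$-bit integers has circuits of size $L(\log L)^{O(1)}$. So do simultaneous reduction and Chinese remaindering for given primes whose product has $O(L)$ bits [von zur Gathen and Gerhard 2013, Ch. 8–10].
- There are networks that sort $L$ records with $O(L\log^2L)$ comparators [Batcher 1968].

*Proof.* Apply § 3.1 and § 3.2 in each coordinate, with a common $p=\Theta(\log n)$ and with $P=\Theta(\log n)$ at least $(dA+1)p+C_0$. A cluster now consists of the targets in one cube and the sources in the $3^d$ cubes around it. The clusters have total size $O(n)$ and are found by radix sort. The kernel becomes $2^{dAp}\prod_af_a(v_a-u_a)$. It suffices to sum $\prod_af_a$ in each cluster with error $O(2^{-P})Q$. We normalize weights as in § 3.6, and let $\tilde O$ hide factors $J^{O(1)}$.

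*Clusters with $k\le P^{(d+1)/2}$ points.* Take the product of the $d$ polynomials from Lemma 3.1. It has $dJ$ variables per point and values of $O(P)$ bits. After scaling, it is within $O(2^{-3P})$ of $\prod_af_a$. The proof of Lemma 3.2 therefore applies, with the number of primes, the field width and the number of rows per point enlarged by constant factors. Take $b=\lfloor\frac14\log n\rfloor$. The tables cost $o(n)$, and the time per point is $\tilde O(1+k/P)=\tilde O(P^{(d-1)/2})$.

*Larger clusters.* Divide their sources and targets into runs of $P^d$ points, with padding. There are $O(n/P^{(d+1)/2})$ runs in total, so it suffices to spend amortized time $O(P^{d+\eta})$ on each.

Moments are converted to coefficients by applying Eq. 8 along each axis. By § 7, this costs $\tilde O(P^d)$ and amplifies errors by $2^{O(P)}$. Two tasks remain, both with $O(P)$-bit data and to $O(P)$ bits of accuracy:

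- computing the moments $\sum_iq_iu_i^\alpha$ for $\alpha\in\{0,\dots,P-1\}^d$;
- computing the values $\sum_\alpha\psi_\alpha v_j^\alpha$.

We build Boolean circuits of size $O(P^{d+1+\eta})$ for these tasks by the method of Kedlaya and Umans [2011]. See also [van der Hoeven and Lecerf 2020; Ghosh et al. 2023].

Fix an integer $m>3/\eta$ and let $D=\lceil P^{1/m}\rceil$. Writing exponents in base $D$ expresses $u^\alpha$ as a monomial in the $dm$ numbers $u_a^{D^s}$, $0\le s<m$, of degree less than $D$ in each. Compute these numbers in $[0,1]$ to within $2^{-L}$ by repeated squaring, where $L=O(P)$ is sufficiently large. Each monomial then has error at most $dmD\,2^{-L}$. Treat the targets in the same way.

After clearing denominators, each task is to apply an integer matrix $(z_i^\nu)$, or its transpose, to an integer vector. Here $i\le P^d$, $z_i\in\mathbf Z^{dm}$ and $\nu\in\{0,\dots,D-1\}^{dm}$. All inputs and outputs have $O(PD)$ bits.

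Reduce this problem modulo $O(PD)$ primes of $O(J)$ bits. Regard the residues as integers. Each resulting problem has outputs of $O(DJ)$ bits, so it can be reduced again, modulo $\tilde O(D)$ primes $\ell=\tilde O(D)$. The reductions and the corresponding reconstructions use $\tilde O(P^{d+1}D^2)$ gates. They leave $\tilde O(PD^2)$ problems over the fields $\mathbf Z/\ell$.

In each of these problems the points lie in the grid $(\mathbf Z/\ell)^{dm}$, which has $\tilde O(P^d)$ nodes. The matrix of the full grid is a Kronecker product of $dm$ matrices of size $\ell\times D$. It or its transpose can therefore be applied with $\tilde O(P^dD)$ gates.

To copy grid values to the points, or to total the weights at each node, sort the points and nodes together by position, scan once, and sort back. This takes $\tilde O(P^d)$ gates. The whole circuit has size $\tilde O(P^{d+1}D^3)=O(P^{d+1+\eta})$.

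Finally, evaluate the circuit on $\Theta(\log n)=\Theta(P)$ runs at once, using bitwise operations and one bit position per run. Conversion to and from this layout is the transposition of Lemma 3.2 with one-bit fields, and costs $O(J)$ per word. The amortized time per run is $O(P^{d+\eta})$. Constructing the circuits and running the incomplete batches costs $P^{O(1)}=o(n)$. $\square$

## 6. CONCLUSIONS

On a word RAM with $\Theta(\log n)$-bit words, univariate Gaussian derivative sums of fixed order can be evaluated in linear time for all $\epsilon\ge n^{-1/(\log\log n)^2}$. At inverse-polynomial accuracy the time is within a factor $O((\log\log n)^2)$ of linear, and this accuracy suffices for relative error bounds on the functionals used in bandwidth selection.

The results are asymptotic. The constants are large, and we report no implementation. The algorithm uses the binary digits of its inputs, so it gives no corresponding bound for purely algebraic computation. Whether linear time is possible for $\epsilon=n^{-c}$ remains open.

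## 7. APPENDIX: PROOF OF LEMMA 3.3

We use product trees [Borodin and Moenck 1974], and evaluate in the transposed form of Bostan et al. [2003]. Related precision analyses appear in [Kobel and Sagraloff 2013].

Two integer polynomials of length $s=O(P)$ with $O(P)$-bit coefficients can be multiplied exactly in $O(s\log 2s)$ operations on $O(P)$-bit numbers, by a fixed-point FFT followed by rounding [Schönhage and Strassen 1971]. We keep $L=O(P)$ fractional bits and round after each product. All constants are precomputed in $P^{O(1)}$ time, and no step branches on the data.

### 7.1 Coefficients

For a set $I$ of sources, define the polynomials $B_I$ and $A_I$ by
$$B_I(t)=\prod_{i\in I}(1-u_it),\qquad \frac{A_I(t)}{B_I(t)}=\sum_{i\in I}\frac{q_i}{1-u_it}.$$
Compute them up a balanced binary tree, using
$$B_{I\cup I'}=B_IB_{I'},\qquad A_{I\cup I'}=A_IB_{I'}+A_{I'}B_I .$$
This costs $O(kJ^2)$ steps.

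Let $A_*$ and $B_*$ be the polynomials at the root. Compute $1/B_*\bmod t^P$ by the Newton iteration $C\leftarrow C(2-B_*C)\bmod t^s$ for $s=2,4,\dots,P$, starting from $C=1$. The moments $\mu_s$ are the coefficients of $A_*/B_*$.

Eq. 8 can be rewritten as
$$\psi_m=\frac{P^m}{m!}\sum_{s<P-m}\left[a_{m+s}\frac{(m+s)!}{P^{m+s}}\right]\left[\frac{(-P)^s}{s!}\mu_s\right].$$
After reversing one sequence, this is a single polynomial product. All its factors are bounded by $2^{O(P)}$, because $P^s/s!\le e^P$ and $s!/P^s\le1$ for $s<P$. The work at the root costs $O(PJ)$ steps.

### 7.2 Evaluation

Form the polynomials $B_I$ from the targets in place of the sources, and put $\tilde\psi(t)=\sum_m\psi_mt^{P-1-m}$. Let $W_I$ be the list of coefficients of $t^{P-|I|},\dots,t^{P-1}$ in $\tilde\psi/B_I$. At the root it is found by one Newton inversion and one product.

For siblings $I$ and $I'$,
$$\tilde\psi/B_I=B_{I'}\cdot\tilde\psi/B_{I\cup I'},\qquad \deg B_{I'}\le|I'|.$$
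So $W_I$ follows from $W_{I\cup I'}$ by one product of length $O(|I|)$. At a leaf, $W_{\{j\}}=\psi(v_j)$. The total cost is again $O(PJ+kJ^2)$ steps.

### 7.3 Rounding errors

Measure polynomials and their errors by the sum of the absolute values of the coefficients. Every exact polynomial or truncated series above has norm $2^{O(P)}$. Each rounding introduces an error $O(P2^{-L})$. As long as all errors are below 1, they propagate as follows.

(1) If $|I|=s$, then $A_I$ and $B_I$ have norm at most $2^s$. The corresponding level of the upward pass amplifies errors by $2^{O(s)}$. The product over all levels is $2^{O(P)}$.

(2) The coefficients of $B_*$ and $1/B_*$ are bounded in absolute value by those of $(1-t)^{-P}$. Modulo $t^s$, both therefore have norm at most $\binom{P+s}{s}\le(2eP/s)^s$. The Newton step of length $s$ amplifies errors by $O((2eP/s)^{2s})$. The product over all steps is $2^{O(P)}$, because $\sum_{s=2,4,\dots,P}s\log(2eP/s)=O(P)$.

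(3) There are $O(1)$ further products and diagonal scalings at the root. Each amplifies errors by $2^{O(P)}$.

(4) A downward step with $|I|=s$ amplifies the error inherited from $W_{I\cup I'}$ by $2^{O(s)}$. It also adds $2^{O(P)}$ times the error in $B_{I'}$. The factors $2^{O(s)}$ again have product $2^{O(P)}$.

By induction over the steps, every error is at most $2^{O(P)-L}$, where the implied constant does not depend on $L$. Take $L$ to be a sufficiently large multiple of $P$. Then all errors stay below $2^{-3P}$, and all numbers have $O(P)$ bits. Rounding the outputs to multiples of $2^{-3P}$ gives both parts of the lemma. $\square$
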